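\documentclass[11pt,leqno,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{natbib}
\bibpunct{(}{)}{,}{a}{}{;}
\numberwithin{equation}{section}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Le}[Th]{Lemma}
\theoremstyle{definition}
\newtheorem{re}{Remark}[section]

\newcommand{\g}{\gamma}
\newcommand{\eps}{\varepsilon}
\newcommand{\kb}{k^{*}}
\newcommand{\op}{o_P(1)}
\newcommand{\Op}{\mathcal{O}_P(1)}
\newcommand{\limP}{\stackrel{P}{\longrightarrow}}
\newcommand{\page}{\textnormal{Page}}

\begin{document}

\begin{center}
{\Large\textbf{A SHORT DERIVATION OF THE LIMIT LAW\\[1mm]
FOR THE DELAY TIME OF PAGE'S CUSUM}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent
We give a short proof of Fremdt's limit theorem for the stopping times of the Page and
the ordinary cumulative sum (CUSUM) procedure under a change in the mean. The detector is
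evaluated at the stopping time and one step earlier, and a monotone deterministic function
is inverted. One argument covers both procedures, their one- and two-sided forms, and all
change-points of smaller order than the training period. Two details of the original
statement have to be corrected: an interval endpoint in the intermediate regime, and the
effect of the variance estimator on the centering. Examples show that neither correction
can be avoided.
\end{abstract}

\section{Introduction}\label{sec1}

A monitoring procedure is useful only if its alarm follows soon after the change it is meant
to detect. The distribution of the alarm time shows how long one has to wait and how much
this waiting time varies.

\medskip\noindent
The detector of \citet{Page} measures how far a cumulative sum has risen above its running
minimum. We consider it in the framework of \citet{CSW}, where a stable training sample of
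size $m$ is available and the probability of a false alarm is fixed as $m\to\infty$. In this
framework \citet{HHKS} studied the ordinary CUSUM with a family of curved boundaries, and
\citet{F15} combined these boundaries with Page's detector.

\medskip\noindent
\citet{AH} proved that the stopping time of the ordinary CUSUM is asymptotically normal when
the change occurs very early. \citet{F14} admitted change-points of order $m^\beta$ for every
$\beta\in[0,1)$ and found three limit regimes for the Page CUSUM. This is the theorem we are
concerned with. It was carried over to ARMA residuals by \citet{ADFS}. Delay times of
procedures based on $U$-statistics were obtained by \citet{KS}, for detectors of ordinary
type, and by \citet{BHT}, who include Page-type detectors and take the change-point to be
bounded or proportional to $m$.

\medskip\noindent
The proof in \citet{F14}, like that in \citet{KS}, follows the method of \citet{AH}. The
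event that no alarm occurs up to a suitably chosen time $N(m,x)$ is expressed through the
maximum of the weighted detector. For the Page CUSUM the analysis of this maximum takes a
proposition and six lemmas. They determine the order of the centering in each regime, remove
the pre-change period, replace the detector and the boundary, and localize the maximum, which
leads to a second limit. Finally the result is transferred from a power of the stopping time
to the stopping time itself.

\medskip\noindent
We do not need the distribution of this maximum. The weighted detector is an increasing
deterministic function plus a stochastically bounded term. This already locates the stopping
time $\tau$ to first order, and the two inequalities that define $\tau$ then give its
fluctuation. The three regimes enter only through the limit of one deterministic ratio.
The scheme of first proving a law of large numbers for $\tau$ and then comparing the times
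$\tau-1$ and $\tau$ is not ours. It is the classical route to the central limit theorem for
first-passage times of random walks and rests on the principle of \citet{Anscombe}; see
\citet{Siegmund}, \citet{BM} and \citet{Gut}. What we add is that it applies uniformly in the
change-point, and a short treatment of the running minimum. Only textbook properties of the
Wiener process are used without proof.

\medskip\noindent
The theorem cannot be proved exactly as it is printed (we refer throughout to the arXiv
version of \citet{F14}). In the intermediate regime a supremum over $(d_1,1)$ has to be taken
over $(1-d_1,1)$. Moreover, an estimator of $\sigma$ that is merely consistent has to be
inserted into the centering; the original deterministic centering is valid if $\sigma$ is
known or estimated with error $o_P(m^{-1/4})$. With these two corrections we prove the theorem
in full, under a weaker condition on the change-point.

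\medskip\noindent
Section \ref{sec2} contains the model and the theorems, and Section \ref{sec3} the examples
that force the corrections. The proofs are given in the appendix.

\section{Limit laws for the stopping times}\label{sec2}

The observations are
\begin{equation}\label{model}
X_i=\mu+\eps_i+\Delta_m\mathbf 1_{\{i\ge m+\kb\}},\qquad i=1,2,\ldots,
\end{equation}
with real numbers $\mu$ and $\Delta_m$, an integer $\kb=\kb_m\ge1$ and centered errors
$\eps_i$. All limits refer to $m\to\infty$. We assume that there are constants $\sigma>0$,
$\nu>2$ and standard Wiener processes $W_m$ such that
\begin{align}
&\sum_{i=1}^m\eps_i=\mathcal O_P(\sqrt m),\tag{A1}\label{A1}\\
&\sup_{k\ge1}\,k^{-1/\nu}\Bigl|\sum_{i=m+1}^{m+k}\eps_i-\sigma W_m(k)\Bigr|=\Op.
\tag{A2}\label{A2}
\end{align}
The alternatives to $H_0\colon\Delta_m=0$ are $H_{A,1}\colon\Delta_m>0$ and
$H_{A,2}\colon\Delta_m\ne0$. With $Q_1(m,0)=0$, the ordinary and the Page detectors for these
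alternatives are
\begin{align*}
Q_1(m,k)&=\sum_{i=m+1}^{m+k}X_i-\frac km\sum_{i=1}^mX_i,
&Q_2(m,k)&=|Q_1(m,k)|,\\
S_1(m,k)&=Q_1(m,k)-\min_{0\le i\le k}Q_1(m,i),
&S_2(m,k)&=\max_{0\le i\le k}|Q_1(m,k)-Q_1(m,i)|.
\end{align*}
Fix $\g\in[0,1/2)$ and $c>0$, and let $\hat\sigma_m>0$ be an estimator with
$\hat\sigma_m\limP\sigma$. The boundary function is
\[
g(m,k)=\sqrt m\Bigl(1+\frac km\Bigr)\Bigl(\frac k{k+m}\Bigr)^{\g}
      =m^{1/2-\g}k^\g\Bigl(1+\frac km\Bigr)^{1-\g},
\]
and for $j=1,2$ the stopping times are
\begin{align*}
\tau^Q_{j,m}&=\min\{k\ge1:\ Q_j(m,k)\ge\hat\sigma_m c\,g(m,k)\},\\
\tau^{\page}_{j,m}&=\min\{k\ge1:\ S_j(m,k)\ge\hat\sigma_m c\,g(m,k)\}.
\end{align*}
In applications $c$ is the level-$\alpha$ critical value of the procedure in question. Its
value plays no role below. On the time and size of the change we assume
\begin{align}
&\kb/m\longrightarrow0,\tag{A3}\label{A3}\\
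&\sqrt m\,|\Delta_m|\longrightarrow\infty,\tag{A4}\label{A4}\\
&\Delta_m=\mathcal O(1).\tag{A5}\label{A5}
\end{align}
In terms of $\kappa_m=|\Delta_m|m^{\g-1/2}(\kb)^{1-\g}$, the three regimes are
\[
\text{(I)}\ \ \kappa_m\to0,\qquad
\text{(II)}\ \ \kappa_m\to C_1\in(0,\infty),\qquad
\text{(III)}\ \ \kappa_m\to\infty.
\]
Put $d=0$ under (I), $d=d_1$ under (II) and $d=1$ under (III), where $d_1\in(0,1)$ is the
unique solution of $d_1=1-(c\sigma/C_1)\,d_1^{1-\g}$. For a standard Wiener process $W$ let
\begin{equation}\label{Psi}
\overline\Psi(x)=P\Bigl(\max_{1-d\le t\le1}W(t)\le x\Bigr),\qquad
\Psi(x)=1-\overline\Psi(-x).
\end{equation}

\begin{re}\label{re1}
a) In place of \eqref{A3}, \citet{F14} requires $\kb=\lfloor\theta m^\beta\rfloor$ with
$\theta>0$ and $0\le\beta<1$. Then $\kb/m^\beta$ has a finite positive limit, so \eqref{A3}
holds and (I)--(III) are the three cases of that paper.

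\smallskip\noindent
b) By independence of increments and the reflection principle, the maximum in \eqref{Psi} is
distributed as $\sqrt{1-d}\,\xi_1+\sqrt d\,|\xi_2|$ with independent standard normal
$\xi_1,\xi_2$. In particular $\overline\Psi$ is continuous. It is the standard normal
distribution function $\Phi$ under (I), and $\max\{2\Phi-1,0\}$ under (III).
\end{re}

\noindent
The function $(t-\kb)/t^\g=t^{1-\g}(1-\kb/t)$ increases strictly from $0$ to $\infty$ on
$[\kb,\infty)$. Hence there are unique $a_m,\hat a_m>\kb$ with
\begin{equation}\label{adef}
|\Delta_m|(a_m-\kb)=\sigma c\,m^{1/2-\g}a_m^\g,\qquad
|\Delta_m|(\hat a_m-\kb)=\hat\sigma_m c\,m^{1/2-\g}\hat a_m^\g .
\end{equation}
The normalizing sequences of \citet{F14} are $a_m$ and
\[
b_m=\frac{\sigma\sqrt{a_m}}{|\Delta_m|\,(1-\g+\g\kb/a_m)}.
\]

\begin{Th}\label{T1}
Assume \eqref{model}, \eqref{A1}--\eqref{A5} and $H_{A,1}$. Let $\g\in[0,1/2)$, $c>0$ and
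$\hat\sigma_m\limP\sigma$.
\begin{itemize}
\item[\textup{(a)}] In each of the cases \textup{(I)--(III)}, for all real $x$,
\[
\lim_{m\to\infty}P\Bigl(\frac{\tau^{\page}_{1,m}-\hat a_m}{b_m}\le x\Bigr)=\Psi(x).
\]
\item[\textup{(b)}] For all real $x$,
\[
\lim_{m\to\infty}P\Bigl(\frac{\tau^{Q}_{1,m}-\hat a_m}{b_m}\le x\Bigr)=\Phi(x).
\]
\item[\textup{(c)}] We have
\[
\frac{\hat a_m-a_m}{b_m}=(1+\op)\rho_m,\qquad\text{where}\quad
\rho_m=c\Bigl(\frac m{a_m}\Bigr)^{1/2-\g}\Bigl(\frac{\hat\sigma_m}\sigma-1\Bigr).
\]
Thus \textup{(a)} and \textup{(b)} hold with $a_m$ in place of $\hat a_m$ whenever
$\rho_m=\op$, and in particular whenever $\hat\sigma_m-\sigma=o_P(m^{-1/4})$.
\end{itemize}
\end{Th}

\begin{Th}\label{T2}
Theorem \ref{T1} also holds with $H_{A,2}$, $\tau^{\page}_{2,m}$ and $\tau^Q_{2,m}$ in place
of $H_{A,1}$, $\tau^{\page}_{1,m}$ and $\tau^Q_{1,m}$.
\end{Th}

\noindent
The proof explains the form of the limit. If time is measured in units of $a_m$, the alarm is
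raised near time $1$ and the change occurs near time $d$. The random part of the ordinary
CUSUM at the alarm is therefore $W(1)$. After the change the drift dominates the noise, so the
running minimum stops decreasing at time $d$. The random part of the Page CUSUM is thus
$W(1)-\min_{0\le s\le d}W(s)$, which has distribution function $\overline\Psi$.

\section{Two small examples}\label{sec3}

In both examples the errors are independent and standard normal, $\Delta_m=1$ and $\g=0$.
Then $\sigma=1$ and $a_m=\kb+c\sqrt m$. All assumptions of \citet{F14} are satisfied.

\paragraph{The interval in case (II).}
Let $\kb=\lfloor\sqrt m\rfloor$ and let $\hat\sigma_m$ be the standard deviation $s_m$ of the
training sample, so that $s_m=1+\mathcal O_P(m^{-1/2})$. Case (II) holds with $d_1=1/(1+c)$.
By Theorem \ref{T1} and Remark \ref{re1}\,b), the limit law of
$(\tau^{\page}_{1,m}-a_m)/b_m$ has mean $-\sqrt{2d_1/\pi}$. A supremum over $(d_1,1)$, as
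printed in \citet{F14} and repeated in \citet{ADFS}, would give the mean
$-\sqrt{2(1-d_1)/\pi}$. The two laws differ unless $c=1$. The error lies in the statement
only: the last display in the proof of Lemma A.7 of \citet{F14} has the correct range
$[1-\kb/N,1]$.

\paragraph{The estimator of $\sigma$.}
Let $\kb=1$, so that case (I) holds, and use the consistent estimator
$\hat\sigma_m=(1+m^{-1/4})s_m$. Then $\rho_m\limP\sqrt c$. By Theorems \ref{T1} and \ref{T2},
each of the four stopping times satisfies
\[
P\bigl((\tau-a_m)/b_m\le x\bigr)\longrightarrow\Phi(x-\sqrt c)\ne\Phi(x).
\]
Hence consistency does not suffice for the deterministic centering, and $o_P(m^{-1/4})$ in
Theorem \ref{T1}\,(c) cannot be weakened to $\mathcal O_P(m^{-1/4})$. The effect is not
visible in the original proof because Lemma A.7 there has $\sigma$ in the boundary.

\appendix
\section{Proofs of Theorems \ref{T1} and \ref{T2}}

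The two-sided detectors do not change if all $X_i$ are multiplied by the sign of $\Delta_m$,
and \eqref{A1} and \eqref{A2} persist if $W_m$ is multiplied by the same sign. We may
therefore assume $\Delta_m>0$. We suppress $m$ in the notation. Let $D$ be any of the
detectors $Q_1,Q_2,S_1,S_2$, and let $\tau$ be its stopping time. Random variables in
asymptotic statements need only be defined with probability tending to one.

With $x_+=\max\{x,0\}$, we split the weighted detector into drift and noise:
\[
F(t)=\frac{\Delta(t-\kb)_+}{\sigma\sqrt a\,(t/a)^\g}\quad(t>0),\qquad
Y(k)=\frac{D(k)-\Delta(k-\kb)_+}{\sigma\sqrt a\,(k/a)^\g}\quad(k=1,2,\ldots).
\]
By \eqref{adef},
\[
F(a)=L:=c\,(m/a)^{1/2-\g},\qquad F(\hat a)=\hat L:=L\hat\sigma/\sigma,
\]
and the stopping rule reads
\begin{equation}\label{rule}
\tau=\min\bigl\{k\ge1:\ F(k)+Y(k)\ge\hat L\,(1+k/m)^{1-\g}\bigr\}.
\end{equation}
We call a sequence of positive random times $T=T_m$ \emph{central} if $F(T)/L\limP1$. Both
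$a$ and $\hat a$ are central. The first lemma concerns the drift and the second the noise.

\begin{Le}\label{L1}
\textup{a)} We have $a\to\infty$, $a/m\to0$, $\Delta\sqrt a/\sigma\ge L\to\infty$ and
$L=\mathcal O(m^{1/4})$. In each of the cases \textup{(I)--(III)}, $\kb/a\to d$.

\smallskip\noindent
\textup{b)} If $T$ and $T'$ are central, then $P(T>\kb)\to1$, $T/a\limP1$ and
\[
(T-T')/b=(1+\op)\bigl(F(T)-F(T')\bigr).
\]
\end{Le}

\begin{proof}
a) By \eqref{adef}, $a^{1-\g}\ge\sigma c\,m^{1/2-\g}/\Delta$. With \eqref{A5} this gives
$a\to\infty$ and $(m/a)^{1-\g}=\mathcal O(\sqrt m)$. Since $1/2-\g\le(1-\g)/2$, it follows
that $L=\mathcal O(m^{1/4})$. By \eqref{adef}, \eqref{A3} and \eqref{A4},
\[
\frac am=\frac{\kb}m+\frac{\sigma c}{\sqrt m\,\Delta}\Bigl(\frac am\Bigr)^\g
\le o(1)+o(1)\Bigl(1+\frac am\Bigr).
\]
Hence $a/m\to0$ and $L\to\infty$, and clearly $L=F(a)\le\Delta\sqrt a/\sigma$. Finally,
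\eqref{adef} can be written as $\kappa_m=\sigma c\,u^{1-\g}/(1-u)$ with $u=\kb/a$. The
right-hand side is an increasing homeomorphism from $[0,1]$ onto $[0,\infty]$ which maps
$0,d_1,1$ to $0,C_1,\infty$. Thus $\kb/a\to d$.

\smallskip\noindent
b) With probability tending to one $F(T)>0$, that is, $T>\kb$. For $t>\kb$,
\begin{equation}\label{Fid}
\frac{F(t)}L=\Bigl(\frac ta\Bigr)^{1-\g}\,\frac{1-\kb/t}{1-\kb/a},\qquad
bF'(t)=\Bigl(\frac at\Bigr)^{\g}\,\frac{1-\g+\g\kb/t}{1-\g+\g\kb/a}.
\end{equation}
In the first identity the last factor is at least $1$ for $t\ge a$ and at most $1$ for
$t\le a$. So $(T/a)^{1-\g}$ lies between $1$ and $F(T)/L$, and $T/a\limP1$. The same applies
to $T'$. In the second identity the last factor is a weighted mean of $1$ and $a/t$. So
$bF'(t)=1+\op$ uniformly for $t$ between $T$ and $T'$, and the mean value theorem gives the
claim.
\end{proof}

Let $B(t)=W_m(at)/\sqrt a$, which is a standard Wiener process for every $m$, and put
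\[
Z=\begin{cases}
B(1),&D=Q_1,Q_2,\\
B(1)-\min\limits_{0\le s\le\kb/a}B(s),&D=S_1,S_2.
\end{cases}
\]
Since $\kb/a<1$, we have $Z=\Op$.

\begin{Le}\label{L2}
\textup{a)} $\max_{1\le k\le2a}|Y(k)|=\Op$.

\smallskip\noindent
\textup{b)} If $K$ is central and integer-valued, then $Y(K)=Z+\op$.
\end{Le}

\begin{proof}
For $k\ge0$ put
\[
q(k)=\frac{Q_1(k)}{\sigma\sqrt a},\qquad r(k)=q(k)-\frac{\Delta(k-\kb)_+}{\sigma\sqrt a}.
\]
Then $r(0)=0$ and, by \eqref{model},
\[
\sigma\sqrt a\,r(k)=\sum_{i=m+1}^{m+k}\eps_i-\frac km\sum_{i=1}^m\eps_i
+\Delta\mathbf 1_{\{k\ge\kb\}}.
\]
Let $\eta=\max\{\g,1/\nu\}<1/2$. By \eqref{A1}, \eqref{A2} and \eqref{A5}, the right-hand side
differs from $\sigma W_m(k)$ by at most $\Op\,(k^\eta+k/\sqrt m)$, uniformly in $k\ge1$. After
division by $k^\g$ this bound is still nondecreasing in $k$. Therefore
\begin{equation}\label{approx}
\max_{1\le k\le2a}\frac{|r(k)-B(k/a)|}{(k/a)^\g}
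=\mathcal O_P\bigl(a^{\eta-1/2}+\sqrt{a/m}\,\bigr)=\op.
\end{equation}

\noindent
a) By the law of the iterated logarithm at zero, $\sup_{0<t\le2}|B(t)|/t^\g$ is almost surely
finite, and its law does not depend on $m$. So \eqref{approx} gives
$V:=\max_{1\le k\le2a}|r(k)|/(k/a)^\g=\Op$. Regard $D(k)$ as a function of the path
$Q_1(0),\ldots,Q_1(k)$. For each of the four detectors this function is Lipschitz with
constant $2$ in the maximum norm, and on the nondecreasing path $i\mapsto\Delta(i-\kb)_+$ it
takes the value $\Delta(k-\kb)_+$. Hence, for $1\le k\le2a$,
\[
|Y(k)|\le2\,(k/a)^{-\g}\max_{0\le i\le k}|r(i)|\le2V.
\]

\noindent
b) By Lemma \ref{L1}\,b) we may work on the event $\kb<K\le2a$, and it suffices to show
\begin{equation}\label{goal}
\frac{D(K)-\Delta(K-\kb)}{\sigma\sqrt a}=Z+\op.
\end{equation}
The paths of $B$ are uniformly continuous on $[0,2]$, and the law of their modulus of
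continuity does not depend on $m$. With \eqref{approx} this shows, for arbitrary random
integers $k\in[0,2a]$ and random $t\in[0,2]$, that
\begin{equation}\label{cont}
k/a-t=\op\quad\text{implies}\quad r(k)=B(t)+\op.
\end{equation}
In particular $r(K)=B(1)+\op$, which is \eqref{goal} for $D=Q_1$.

For $D=S_1$ the left-hand side of \eqref{goal} is $r(K)-q(J)$, where $J$ is the first
minimizer of $q$ on $\{0,\ldots,K\}$. From $q(J)\le q(0)=0$ and Lemma \ref{L1}\,a) we get
\[
\frac{(J-\kb)_+}a\le\frac{\sigma\,|r(J)|}{\Delta\sqrt a}\le\frac{2V}L=\op.
\]
Let $s^*$ be the first minimizer of $B$ on $[0,\kb/a]$, and let
$J'=\lfloor as^*\rfloor\le\kb$. Two applications of \eqref{cont} give
\begin{align*}
q(J)&\ge r(J)=B\bigl(\min\{J,\kb\}/a\bigr)+\op\ge B(s^*)+\op,\\
q(J)&\le q(J')=r(J')=B(s^*)+\op.
\end{align*}
This proves \eqref{goal} for $D=S_1$.

Finally, $S_1(K)/(\sigma\sqrt a)\ge q(K)=(K/a)^\g F(K)+r(K)\limP\infty$, whereas
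$q(i)-q(K)\le r(i)-r(K)\le4V$ for all $0\le i\le K$. Hence $Q_2(K)=Q_1(K)$ and
$S_2(K)=S_1(K)$ with probability tending to one, and \eqref{goal} holds for $Q_2$ and $S_2$ as
well.
\end{proof}

\begin{proof}[\textbf{Proof of Theorems \ref{T1} and \ref{T2}}]
Uniformly in $k\le2a$, the threshold in \eqref{rule} equals $\hat L+\op$, because
\[
0\le\hat L\bigl((1+k/m)^{1-\g}-1\bigr)\le\frac{2a\hat L}m
=2c\,\frac{\hat\sigma}\sigma\Bigl(\frac am\Bigr)^{1/2+\g}.
\]
For $n=\lfloor2a\rfloor$, \eqref{Fid} gives $F(n)/L\ge(n/a)^{1-\g}\to2^{1-\g}>1$, while
$F(1)=0$. Moreover $L\to\infty$, $\hat L/L\limP1$, and $Y(1)$ and $Y(n)$ are $\Op$ by
Lemma \ref{L2}\,a). So, with probability tending to one, the inequality in \eqref{rule} fails
at $k=1$ and holds at $k=n$. We may thus work on the event $2\le\tau\le2a$.

For $k\ge2$ we have
\[
F(k)-F(k-1)\le\frac{\Delta}{\sigma\sqrt a\,(k/a)^\g}\le\frac{\Delta a^{\g-1/2}}\sigma=o(1).
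\]
Since the inequality in \eqref{rule} holds at $\tau$ and fails at $\tau-1$, it follows that
\begin{equation}\label{sandwich}
\hat L-Y(\tau)\le F(\tau)\le F(\tau-1)+o(1)\le\hat L-Y(\tau-1)+\op.
\end{equation}
We use \eqref{sandwich} twice. By Lemma \ref{L2}\,a) both ends are $\hat L+\Op$, so $\tau$ and
$\tau-1$ are central. By Lemma \ref{L2}\,b) both ends are then $\hat L-Z+\op$. Thus
$F(\tau)-F(\hat a)=-Z+\op$, and Lemma \ref{L1}\,b) yields
\begin{equation}\label{expansion}
\frac{\tau-\hat a}b=-Z+\op.
\end{equation}

For the ordinary detectors $-Z$ is standard normal, which proves (b). For the Page detectors,
$\kb/a\to d$ and the continuity of Wiener paths show that $Z$ converges in distribution to
\[
W(1)-\min_{0\le s\le d}W(s)=\max_{1-d\le t\le1}\bigl(W(1)-W(1-t)\bigr).
\]
As $W(1)-W(1-t)$, $0\le t\le1$, is a standard Wiener process, this variable has the continuous
distribution function $\overline\Psi$, and (a) follows from \eqref{expansion}. The formula in
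(c) is Lemma \ref{L1}\,b) with $T=\hat a$ and $T'=a$, since $\hat L-L=\rho_m$. The last
assertion of (c) follows from $L=\mathcal O(m^{1/4})$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Anscombe(1952)]{Anscombe}
F.~J. Anscombe. Large-sample theory of sequential estimation.
\emph{Proc. Cambridge Philos. Soc.}, 48:600--607, 1952.

\bibitem[Aue and Horv\'ath(2004)]{AH}
A.~Aue and L.~Horv\'ath. Delay time in sequential detection of change.
\emph{Statist. Probab. Lett.}, 67:221--231, 2004.

\bibitem[Aue et~al.(2015)]{ADFS}
A.~Aue, C.~Dienes, S.~Fremdt, and J.~Steinebach. Reaction times of monitoring schemes for ARMA
time series. \emph{Bernoulli}, 21:1238--1259, 2015.

\bibitem[Bhattacharya and Mallik(1973)]{BM}
P.~K. Bhattacharya and A.~Mallik. Asymptotic normality of the stopping times of some
sequential procedures. \emph{Ann. Statist.}, 1:1203--1211, 1973.

\bibitem[Boniece et~al.(2025)]{BHT}
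B.~C. Boniece, L.~Horv\'ath, and L.~Trapani. Sequential monitoring for distributional
changepoints using degenerate $U$-statistics. arXiv:2510.22368, 2025.

\bibitem[Chu et~al.(1996)]{CSW}
C.-S.~J. Chu, M.~Stinchcombe, and H.~White. Monitoring structural change.
\emph{Econometrica}, 64:1045--1065, 1996.

\bibitem[Fremdt(2014)]{F14}
S.~Fremdt. Asymptotic distribution of the delay time in Page's sequential procedure.
\emph{J. Statist. Plann. Inference}, 145:74--92, 2014. arXiv:1308.1241.

\bibitem[Fremdt(2015)]{F15}
S.~Fremdt. Page's sequential procedure for change-point detection in time series regression.
\emph{Statistics}, 49:128--155, 2015. arXiv:1308.1237.

\bibitem[Gut(2009)]{Gut}
A.~Gut. \emph{Stopped Random Walks: Limit Theorems and Applications}. Springer, New York,
2nd edition, 2009.

\bibitem[Horv\'ath et~al.(2004)]{HHKS}
L.~Horv\'ath, M.~Hu\v{s}kov\'a, P.~Kokoszka, and J.~Steinebach. Monitoring changes in linear
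models. \emph{J. Statist. Plann. Inference}, 126:225--251, 2004.

\bibitem[Kirch and Stoehr(2020)]{KS}
C.~Kirch and C.~Stoehr. Asymptotic delay times of sequential tests based on $U$-statistics for
early and late change points. arXiv:2003.08847, 2020.

\bibitem[Page(1954)]{Page}
E.~S. Page. Continuous inspection schemes. \emph{Biometrika}, 41:100--115, 1954.

\bibitem[Siegmund(1968)]{Siegmund}
D.~Siegmund. On the asymptotic normality of one-sided stopping rules.
\emph{Ann. Math. Statist.}, 39:1493--1497, 1968.

\end{thebibliography}

\end{document}
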